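# Secure Joint Communication and Sensing Without Free Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work studies how much secure joint communication and sensing depends on private randomness at the transmitter. We use the discrete memoryless model of Günlü, Bloch, Schaefer, and Yener, with independent and identically distributed states, perfect output feedback, and an eavesdropping target. Its encoder is defined as a function of the message and the feedback, whereas its coding schemes randomize. For physically-degraded channels and a fully secret message, we characterize the secrecy-distortion region at every rate of local randomness. Without such randomness, the secrecy capacity can be zero where the known formula is positive. For deterministic encoders, we go beyond degraded channels by forwarding the target's echo to the legitimate receiver. This scheme meets a new outer bound (i) under partial and full secrecy, for a class of semi-deterministic channels that allows an arbitrary main link; and (ii) under full secrecy, for additive-noise channels with small noise entropy, including independent binary symmetric channels with crossover probabilities at most 0.047. An example shows that sensing the target's state can increase the secrecy capacity of deterministic encoders by an unbounded factor.

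## I. Introduction

In joint communication and sensing (JCAS), the waveform that illuminates a target also carries data, so the target is well placed to eavesdrop. In return, the transmitter hears echoes from which it can distill secret keys. Günlü, Bloch, Schaefer, and Yener [1], [2] captured both effects with a state-dependent broadcast channel with output feedback. Building on the scheme of Ahlswede and Cai [3], they bounded the secrecy-distortion region, and their bounds meet for physically-degraded and reversely-physically-degraded channels. Later works add transmitter actions [4] and correlated fading [5]; see [6] for a survey and [7] for generalized feedback.

The model in [1] defines each channel input as a function of the message and the past feedback. Its achievability proof, however, samples the input at random. Without feedback, the rate of randomness that secrecy requires is known [8], [9]. With feedback, one might expect no randomness to be needed, since a noisy echo supplies fresh entropy. We show that only one part of this entropy can hide the message: the part of the legitimate receiver's output that the eavesdropper could not infer even if it knew the input.

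This observation leads to exact results. For physically-degraded channels, Theorem 2 gives the region for a single secure message at every rate of local randomness. For deterministic encoders, Theorems 1 and 3 give exact regions for classes of channels that are degraded in neither direction. Theorem 4 shows that the target's echo, which the encoders of [1] ignore, can be worth an unbounded factor. As a consequence, [1, Theorems 1, 2, and 4] hold for deterministic encoders, while [1, Propositions 1 and 3, Theorem 3, and Lemma 1] can fail for them by an unbounded factor. We do not dispute the latter results for randomized encoders. To our knowledge, the regions below are new. The region of a general channel remains undetermined.

Several ingredients come from earlier work. Our converse is an entropy balance in the spirit of Hekstra and Willems [10] and of the key balance that Czap *et al.* [11] use for erasure channels with state feedback. Our scheme combines key extraction [3], a keyed wiretap code [12], and hash-and-forward relaying [13], with the transmitter relaying on behalf of the target. Resending what an eavesdropper has overheard appears in [14], in a degrees-of-freedom analysis with artificial noise.

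## II. Problem Definition

A transmitter sends a uniform message $M=(M_1,M_2)$ over a memoryless channel $P_{Y_1Y_2|S_1S_2X}$ whose states $(S_1,S_2)$ are independent and identically distributed (i.i.d.). All alphabets are finite, logarithms are binary, and $H_b$ is the binary entropy function. The legitimate receiver and the eavesdropper (Eve) observe, respectively,
$$B=(Y_1,S_1),\qquad E=(Y_2,S_2).$$
The feedback is $Z=(Y_1,Y_2)$. As in [1], the inputs are
$$X_i=\mathsf{Enc}_i(M,Z^{i-1}),\tag{1}$$
and we call such an encoder *deterministic*. The receiver forms $\widehat M$ from $B^n$. The transmitter forms $\widehat S_1^n,\widehat S_2^n$ from $(X^n,Z^n)$, under bounded per-letter distortion metrics $d_1,d_2$.

**Definition 1.** A tuple $(R_1,R_2,D_1,D_2)$ with nonnegative rates is *achievable* if, for every $\delta>0$, there is a code of some length $n$ such that, for $j=1,2$,
$$\tfrac1n\log|\mathcal M_j|\ge R_j-\delta,\quad \Pr[\widehat M\ne M]\le\delta,\quad I(M_2;E^n)\le\delta,\quad \mathbb E[d_j(S_j^n,\widehat S_j^n)]\le D_j+\delta.$$
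The region $\mathcal R_{\rm PS}$ is the closure of the set of tuples achievable with deterministic encoders.

The region $\mathcal R(R_0)$ of tuples $(R,D_1,D_2)$ is defined in the same way for a single secure message $M=M_2$. Here the encoder may also use a private finite random variable $\Omega$, independent of everything else, with $H(\Omega)\le nR_0$. Thus $\mathcal R(0)$ corresponds to (1). ◊

Throughout, $U-X-(B,E)$ is a Markov chain, and
$$\kappa=H(Y_1|X,E).$$
Let $c_j(x)$ be the least expected distortion in estimating $S_j$ from $(Y_1,Y_2)$ when $X=x$. All regions below share the constraints
$$D_j\ge\mathbb E[c_j(X)],\qquad j=1,2.\tag{2}$$

**Remark 1.** The outer bound of [1, Proposition 2] is largest when its auxiliary variable equals $X$. It then consists of (2) and
$$R_1+R_2\le I(X;B),\qquad R_2\le I(X;B|E)+\kappa.\tag{3}$$

**Definition 2.** An *echo statistic* $J$ is a function of $E$ that, for every input, almost surely equals a fixed function of $(X,Y_1,Y_2)$. It is *sufficient* if $X-(B,J)-E$ is a Markov chain for every $P_X$. A channel is *semi-deterministic* if it has a sufficient echo statistic with $H(J|X,B)=0$ for every $P_X$. ◊

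Constants and $Y_2$ are always echo statistics. If the transmitter can recover $S_2$ from $(X,Y_1,Y_2)$, then $J=E$ is sufficient. For any sufficient $J$,
$$I(X;B,J|U)=I(X;B,E|U).\tag{4}$$
The following channels are semi-deterministic.

1. Physically-degraded channels, for which $X-B-E$. Take $J$ constant.
2. Channels with an arbitrary main link, where $Y_2$ is a function of $(X,S_2)$ and $S_2$ is a function of $S_1$. Take $J=Y_2$.
3. Physically-degraded channels modified so that Eve also learns a function $J$ of $(X,Y_1)$, such as a published per-letter estimate of $S_1$.

We use two operations on $U$, neither of which changes $P_X$. Each tosses an independent coin of bias $\lambda$ and records the outcome in $U$. *Refining* replaces $U$ by $X$ with probability $\lambda$, which multiplies every $I(X;\cdot|U)$ by $1-\lambda$. *Coarsening* replaces $U$ by a constant with probability $\lambda$. This moves $I(X;B,E|U)$ linearly toward $I(X;B,E)$ and does not decrease $I(X;B|E,U)$.

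## III. Bounds for Deterministic Encoders with Partial Secrecy

The next two propositions hold for every channel; see Section VI for their proofs.

**Proposition 1 (Inner Bound).** Let $R_1\ge0$ and $R_2>0$, and let (2) hold. Then $(R_1,R_2,D_1,D_2)$ is achievable by deterministic codes with $|\mathcal M_1|\le2^{nR_1}$ in each of the following cases.

(a) For some echo statistic $J$ and some $P_{U|X}$,
$$I(X;B,J|U)\le I(X;B)-H(J|X,B),\tag{5}$$
$$R_1+R_2\le I(X;B,J|U),\qquad I(X;E|U)\le R_1+\kappa.\tag{6}$$

(b) $R_1+R_2\le I(X;B)$ and $R_2\le\kappa$.

Part (b) is the one-time pad scheme of [1], [3], which we include to confirm that it needs no randomness. In part (a), the layer $U$ carries only information that Eve already has. Condition (5) says that this layer can deliver $J$ to the receiver, since
$$I(U;B)-H(J|B,U)=I(X;B)-H(J|X,B)-I(X;B,J|U).\tag{7}$$

**Proposition 2 (Outer Bound).** The region $\mathcal R_{\rm PS}$ is included in the union, over all $P_{UX}$ with
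$$I(X;B,E|U)\le I(X;B),\tag{8}$$
of the tuples satisfying (2) and
$$R_1+R_2\le I(X;B),\qquad R_2\le I(X;B|E,U)+\kappa.\tag{9}$$
It suffices to take $|\mathcal U|\le|\mathcal X|+1$.

A constant $U$ would turn (9) into (3), but (8) forbids this choice whenever $I(X;E|B)>0$.

**Theorem 1 (Semi-deterministic Channels).** For a semi-deterministic channel, $\mathcal R_{\rm PS}$ equals the region in Proposition 2.

*Proof.* Fix $P_{UX}$ and a tuple satisfying (2), (8), and (9). If $R_2=0$, ordinary channel coding with input distribution $P_X$ suffices, so let $R_2>0$.

Since $I(X;B,E)\ge I(X;B)$, we can coarsen $U$ until (8) is an equality, and (9) remains valid. By (4) and $H(J|X,B)=0$, condition (5) holds. Put $R_1'=I(X;B)-R_2\ge R_1$. Then $R_1'+R_2=I(X;B,J|U)$, and (9) gives
$$R_1'+\kappa\ge I(X;B,E|U)-I(X;B|E,U)=I(X;E|U).$$
Proposition 1(a) therefore achieves $(R_1',R_2)$, and hence $(R_1,R_2)$. ∎

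**Remark 2.** For a physically-degraded channel, a constant $U$ satisfies (8), so Theorem 1 recovers [1, Theorem 1]. No randomness is needed because $M_1$ may be enlarged until it hides $M_2$. For a reversely-physically-degraded channel, $X-E-B$ gives $I(X;B|E)=0$, so Proposition 1(b) meets (3). Thus [1, Theorems 2 and 4] also hold for deterministic encoders.

## IV. Bounds for a Single Secure Message with Limited Randomness

When the whole message is secret, $M_1$ is unavailable and local randomness must take its place. Write $[a]^+=\max\{a,0\}$.

**Proposition 3 (Inner Bound).** Let $J$ be an echo statistic, and let $P_{UX}$ satisfy (5) and
$$I(X;E|U)\le\kappa+R_0.\tag{10}$$
Then $\mathcal R(R_0)$ includes all tuples satisfying (2) and
$$R\le I(X;B,J|U)-[I(X;E|U)-\kappa]^+.$$

*Proof.* For $R>0$, apply Proposition 1(a) with $R_1=[I(X;E|U)-\kappa]^+\le R_0$, and let $\Omega=M_1$. For $R=0$, send a fixed sequence whose type approaches $P_X$. ∎

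**Proposition 4 (Outer Bound).** The region $\mathcal R(R_0)$ is included in the union, over all $P_{UX}$ satisfying (10), of the tuples satisfying (2) and
$$R\le\min\{I(X;B),\ I(X;B,E|U),\ I(X;B|E,U)+\kappa\}.\tag{11}$$
It suffices to take $|\mathcal U|\le|\mathcal X|+1$.

Proposition 4 is proved in Section VI-B. Constraint (10) is a lower bound on the randomness that any secure code consumes.

**Theorem 2 (Physically-degraded Channels).** For a physically-degraded channel and every $R_0\ge0$, the region $\mathcal R(R_0)$ is the union, over all $P_{UX}$ satisfying (10), of the tuples satisfying (2) and
$$R\le\min\{I(X;B|U),\ I(X;B|E,U)+\kappa\}.\tag{12}$$

*Proof.* Degradedness gives $I(X;B,E|U)=I(X;B|U)\le I(X;B)$, so (11) reduces to (12). It also gives $I(X;B|E,U)=I(X;B|U)-I(X;E|U)$. With $J$ constant, (5) holds and the rate in Proposition 3 equals the right side of (12). ∎

Dropping (10) gives [1, Theorem 3]. When $\kappa\equiv0$, the rate expression is the one found without feedback in [8].

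We now return to deterministic encoders. Fix $(D_1,D_2)$ such that the set $\mathcal P$ of input distributions satisfying (2) is nonempty. Let $C(D_1,D_2)$ be the largest $R$ with $(R,D_1,D_2)\in\mathcal R(0)$, and define
$$\Phi(P_X)=\max\{I(X;B,E|U):\ I(X;E|U)\le\kappa\},$$
where the maximum is over $P_{U|X}$ with $|\mathcal U|\le|\mathcal X|+1$.

**Theorem 3 (Channels with a Sufficient Echo Statistic).** If $J$ is a sufficient echo statistic, then
$$\max_{\mathcal P}\min\{\Phi,\ I(X;B)-H(J|X,B)\}\ \le\ C(D_1,D_2)\ \le\ \max_{\mathcal P}\min\{\Phi,\ I(X;B)\}.\tag{13}$$
The upper bound is attained in each of the following cases.

(a) $H(J|X,B)=0$ for every $P_X$, so that the channel is semi-deterministic.

(b) Some maximizer of $\Phi$ over $\mathcal P$ satisfies $\Phi\le I(X;B)-H(J|X,B)$.

*Proof.* The upper bound is Proposition 4 with $R_0=0$.

For the lower bound, fix $P_X\in\mathcal P$ and let $R$ be the minimum on the left, which we may assume positive. Take $U$ attaining $\Phi(P_X)$ and refine it until $I(X;B,E|U)=R$. Refining preserves $I(X;E|U)\le\kappa$, and (5) now holds by (4). Hence Proposition 3 achieves $R$.

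In case (a), the two sides of (13) coincide. In case (b), both equal $\max_{\mathcal P}\Phi$. ∎

**Remark 3.** The upper bound in (13) holds for every channel. If $B$ and $E$ are conditionally independent given $X$, at least half of it is achievable without using the target's echo. Indeed, $I(X;B,E|U)\le I(X;B|U)+\kappa$ for every admissible $U$, so the bound is at most $I(X;B|U)+\min\{\kappa,I(X;B)\}$. Proposition 3 with constant $J$ achieves the first term, and Proposition 1(b) achieves the second.

No constant factor is possible in general, as the next example shows. Let $\mathbb F$ be a finite field with $\ell$ elements, and let $X=(X_a,X_b)\in\mathbb F\times\mathbb F^2$. The state $S_1$ is constant, $S_2=(\mu,\nu)$ is uniform on $\mathbb F^2$, and
$$Y_1=(A,X_b),\qquad A=\mu X_a+\nu.$$
In the *visible* channel, $Y_2=(X_b,S_2)$. In the *hidden* channel, $Y_2=X_b$. The receiver and Eve learn the same in both channels. The only difference is whether the echo reveals $S_2$.

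**Theorem 4 (Value of Sensing the Target).** With deterministic encoders, a single secure message, and no distortion constraints, the visible channel has secrecy capacity $(1-1/\ell)\log\ell$. The hidden channel has secrecy capacity at most one bit, for every $\ell$.

*Proof.* In both channels $\kappa=0$. Given $E$, the output $Y_1$ can vary only if $\mu\ne0$, so $I(X;B|E,U)\le(1-1/\ell)\log\ell$. By (11), no larger rate is achievable.

For the visible channel, take $X$ uniform, $U=X_b$, and $J=S_2$. Then
$$I(X;E|U)=0,\qquad I(X;B,J|U)=(1-1/\ell)\log\ell,\qquad I(X;B)-H(J|X,B)=\log\ell.$$
Proposition 3 gives the claimed rate.

For the hidden channel, consider a code satisfying Definition 1 with $\delta\le1/2$. The sequence $G=X_b^n$ is a function of $(M,A^n)$ and also of $(M,S_2^n)$. Hence
$$H(G|S_2^n)=I(M;G|S_2^n)=I(M;E^n)\le\delta.$$
Run the encoder again with an independent message $M'$ and the *same* states $S_2^n$, and mark the resulting variables with primes. Given $S_2^n$, the sequences $G$ and $G'$ are i.i.d. Two independent samples from a distribution of entropy $H$ agree with probability at least $2^{-H}\ge1-H$. Thus $\Pr[G\ne G']\le\delta$, and Fano's inequality gives
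$$H(G|G')\le H_b(\delta)+2\delta n\log\ell.$$
Since $G'$ is a function of $(M',A'^n)$ and $M'$ is independent of $M$,
$$I(M;B^n)\le I(M;A^n,G')+H(G|G')\le I(M;A^n,A'^n|M')+H(G|G').$$

Let $\Delta_i=\mathbb 1\{X_{a,i}=X'_{a,i}\}$. The two messages and the past values of $(A,A')$ determine both inputs at time $i$. Given these variables, $(A_i,A_i')$ is uniform on $\mathbb F^2$ if $\Delta_i=0$ and uniform on the diagonal if $\Delta_i=1$. Therefore
$$H(A^n,A'^n|M,M')=\sum_i\mathbb E[2-\Delta_i]\log\ell,$$
while
$$H(A^n,A'^n|M')\le H(\Delta^n)+\sum_i\mathbb E[2-\Delta_i]\log\ell.$$
It follows that $I(M;A^n,A'^n|M')\le n$. Applying Fano's inequality to $M$ yields
$$(1-\delta)\log|\mathcal M|\le n+2\delta n\log\ell+2H_b(\delta).$$
Dividing by $n$ and letting $\delta\to0$ gives $R\le1$. ∎

With unlimited randomness, [1, Proposition 3] with $V=X_b$ achieves $(1-1/\ell)\log\ell$ on both channels. In this example, sensing the target thus replaces local randomness entirely.

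## V. Examples

### A. Binary Channels with Multiplicative Bernoulli States

Let $X\sim\mathrm{Bern}(p)$ and $Y_j=G_jX$, where the binary gains $G_1,G_2$ are to be estimated under Hamming distortion. Put
$$q=\Pr[G_1=1],\qquad r=\Pr[G_2=1]>0,\qquad s=\Pr[G_1=1\text{ or }G_2=1].$$
With $S_2=G_2$, we have $\kappa=pH(G_1|G_2)$. The echo reveals both gains if $X=1$ and nothing if $X=0$, so (2) reads
$$D_1\ge(1-p)\min\{q,1-q\},\qquad D_2\ge(1-p)\min\{r,1-r\}.\tag{14}$$

**Lemma 1.** Each region below is the union over $p\in[0,1]$ of the tuples satisfying (14) and the stated rate bounds.

(a) For the channel of [1, Section V], where $S_j=G_j$, $G_2\le G_1$, and $r=q\alpha$, the region $\mathcal R(R_0)$ is given by
$$R\le\min\Big\{qH_b(p),\ \ q(1-\alpha)H_b(p)+\kappa,\ \ \frac{\kappa+(1-\alpha)R_0}{\alpha}\Big\}.\tag{15}$$

(b) For any joint distribution of the gains, with $S_1=(G_1,G_2)$ and $S_2=G_2$, the region $\mathcal R(0)$ is given by
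$$R\le\min\{qH_b(p),\ \kappa s/r\},$$
and $\mathcal R_{\rm PS}$ is given by
$$R_1+R_2\le qH_b(p),\qquad R_2\le(1-r/s)\,qH_b(p)+\kappa.$$

*Proof.* The quantity $\theta=H(X|U)$ can take any value in $[0,H_b(p)]$, and
$$I(X;B)=qH_b(p),\qquad I(X;E|U)=r\theta,\qquad I(X;B,E|U)=s\theta.$$
In (a), the channel is physically-degraded and $s=q$. Substituting $\theta=\min\{H_b(p),(\kappa+R_0)/r\}$ into (12) gives (15).

In (b), the channel is semi-deterministic with $J=Y_2$. Use $\theta=\min\{H_b(p),\kappa/r\}$ in Theorem 3(a), and $\theta=qH_b(p)/s$ in Theorem 1. ∎

The first two terms of (15) form the rate of [1, Lemma 1]. For $0<\alpha<1$, the third term is inactive exactly when $R_0\ge q\alpha H_b(p)-\kappa$. At $q=1$ we have $\kappa=0$, so a deterministic encoder has secrecy capacity zero, whereas [1, Lemma 1] gives $1-\alpha$.

### B. Additive-Noise Channels

Let $Y_j=X+N_j$ over a finite abelian group $\mathcal X$. The states are constant, and $(N_1,N_2)$ is independent of $X$ with an arbitrary joint distribution.

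**Lemma 2.** If
$$H(N_1,N_2)+H(N_1-N_2)\le\log|\mathcal X|,\tag{16}$$
then the secrecy capacity with deterministic encoders is
$$C=\max_{P_{UX}:\ H(Y_2|U)\le H(N_1,N_2)}H(Y_1,Y_2|U)-H(N_1,N_2).\tag{17}$$

*Proof.* The statistic $J=Y_2$ is sufficient and $\kappa=H(N_1|N_2)$, so the right side of (17) equals $\max\Phi$. Add an independent uniform group element to $X$ and append it to $U$. This changes neither entropy conditioned on $U$ in (17), so the uniform input maximizes $\Phi$. For this input and a maximizing $U$,
$$\Phi\le H(Y_1|Y_2,U)\le H(N_1-N_2),\qquad I(X;B)-H(J|X,B)=\log|\mathcal X|-H(N_1,N_2).$$
By (16), Theorem 3(b) applies. ∎

Condition (16) holds for independent binary symmetric channels (BSCs) with crossover probabilities in $(0,0.047]$. These channels are physically degraded in neither direction.

When both crossover probabilities equal such a value $\beta$, (17) has a closed form. Write $a*b=a(1-b)+b(1-a)$. The pair $(Y_1,Y_2)$ acts as an erasure with probability $\beta*\beta$, and otherwise as a BSC with crossover probability $\beta'=\beta^2/(1-\beta*\beta)<\beta$. By Mrs. Gerber's lemma [15], $H_b(t*\beta)$ is a convex increasing function of $H_b(t*\beta')$. Jensen's inequality then shows that a BSC from a uniform $U$ to $X$ is optimal, which gives
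$$C=(1-\beta*\beta)\big(H_b(\epsilon*\beta')-H_b(\beta')\big),\qquad\text{where } H_b(\epsilon*\beta)=2H_b(\beta).$$
At $\beta=0.04$, we obtain $C\approx0.328$. Proposition 3 without forwarding gives $0.242$, and the outer bound of [1] gives $0.391$.

### C. A Channel on Which Partial Secrecy Needs Randomness

Let $X=(X_0,\dots,X_k)$ consist of bits, with $k\ge2$, and let $S_1=S_2=S$ be uniform on $\{1,\dots,k\}$. The receiver gets $(X_0,X_S)$, and Eve gets every bit except $X_S$. With uniform $X$, $V=X_0$, and constant $U$, the inner bound of [1, Proposition 1] contains $R_2=1$.

For deterministic encoders, the largest $R_2$ is $2/k$. Indeed, the channel is semi-deterministic with $\kappa=0$, and (8) gives $H(X|U)\le2$. Hence
$$I(X;B|E,U)=\frac1k\sum_{j=1}^kH\big(X_j\,\big|\,(X_i)_{i\ne j},U\big)\le\frac{H(X|U)}{k}\le\frac2k.$$
Equality holds when $X$ is uniform and $U$ reveals all bits except a randomly chosen pair among $X_1,\dots,X_k$. Theorem 1 shows that this rate is achievable.

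## VI. Proofs for Propositions 1, 2, and 4

### A. Inner Bound

Boldface denotes a block of length $m$, and *distance* means total variation distance. We use two standard results for i.i.d. blocks.

* **Privacy amplification** [16]. Let $g$ be a uniformly random map from $\mathcal Y_1^m$ to a set of size $\lfloor2^{mR_k}\rfloor$, with $R_k<\kappa$. The expected distance between the uniform distribution and the distribution of $g(\mathbf Y_1)$ given $(g,\mathbf X,\mathbf E)$ decays exponentially in $m$.
* **Soft covering** [17]. Given $\mathbf U\sim P_U^m$, draw codewords independently from $P^m_{X|U}(\cdot|\mathbf U)$ at a rate above $I(X;E|U)$. The expected distance between $P^m_{E|U}(\cdot|\mathbf U)$ and the output distribution of a uniformly chosen codeword decays exponentially in $m$. If $I(X;E|U)=0$, this distance is zero for any number of codewords.

We first prove Proposition 1(a).

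**Choice of rates.** Put $\rho=I(X;B,J|U)>0$. Refine $U$ with a small $\lambda>0$ and reduce $R_2$ by $2\lambda\rho$, leaving $R_1$ unchanged. By (5)–(7), the new parameters satisfy
$$R_1+R_2<I(X;B,J|U),\qquad H(J|B,U)<R_w<I(U;B)\tag{18}$$
for some $R_w$. Moreover, either $I(X;E|U)=0$ or $I(X;E|U)<R_1+\kappa$. Choose $0\le R_k<\kappa$, or $R_k=0$ if $\kappa=0$, so that in the second case
$$I(X;E|U)<R_1+R_k.\tag{19}$$
An index of rate $R$ takes $\lfloor2^{mR}\rfloor$ values. In particular, an index of rate zero is constant.

**Codebooks.** We use blocks $t=0,\dots,T+1$. Independently for each block, generate the following:

* codewords $\mathbf u_t(w)\sim P_U^m$, where $w$ has rate $R_w$;
* codewords $\mathbf x_t(w,k,l_1,l_2)\sim P^m_{X|U}(\cdot|\mathbf u_t(w))$, where $k,l_1,l_2$ have rates $R_k,R_1,R_2$;
* uniformly random maps $f_t$ from $\mathcal J^m$ to the values of $w$, and $g_t$ from $\mathcal Y_1^m$ to the values of $k$.

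Let $\mathcal C$ denote all these choices.

**Encoding.** Split each $M_j$ into parts $M_{j,1},\dots,M_{j,T}$ of rate $R_j$. Before block $t\ge1$, the transmitter computes from its inputs and the feedback
$$W_t=f_{t-1}(\mathbf J_{t-1}),\qquad K_t=g_{t-1}(\mathbf Y_{1,t-1}).$$
It sends $\mathbf x_0(1,1,1,1)$ in block $0$, then $\mathbf x_t(W_t,K_t,M_{1,t},M_{2,t})$ for $1\le t\le T$, and finally $\mathbf x_{T+1}(W_{T+1},1,1,1)$. For fixed $\mathcal C$, this encoder has the form (1).

The indices used in block $t$ are independent of that block's codebook. On average over $\mathcal C$, the transmitted tuple $(\mathbf U_t,\mathbf X_t,\mathbf B_t,\mathbf E_t)$ is therefore i.i.d.

**Reliability.** The receiver knows every $K_t$ and performs three joint typicality decoding steps.

1. It decodes each $W_t$ from $\mathbf B_t$.
2. It recovers $\mathbf J_t$ from $(\mathbf U_t,\mathbf B_t)$ and the bin index $W_{t+1}$.
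3. It decodes $(M_{1,t},M_{2,t})$ from $(\mathbf B_t,\mathbf J_t)$, given $(W_t,K_t)$.

By (18), the packing lemma, and the Slepian–Wolf random binning argument [18], the average error probability vanishes for fixed $T$ as $m\to\infty$.

**Secrecy.** Let $\mathcal H_t=(\mathcal C,M_2,\mathbf E_0,\dots,\mathbf E_{t-1})$. We show that the distribution of $\mathbf E_t$ given $\mathcal H_t$ is close to one that does not involve $M_2$. For $t=0$ and $t=T+1$ this holds exactly, because $J$ is a function of $E$, so the input is a function of $\mathcal C$ and Eve's past observations.

Let $1\le t\le T$. Given $(\mathbf X_{t-1},\mathbf E_{t-1})$, the block $\mathbf Y_{1,t-1}$ is independent of the rest of $\mathcal H_t$. The map $g_{t-1}$ is independent of all the other variables just listed. By privacy amplification, $K_t$ given $(\mathcal H_t,\mathbf X_{t-1})$ is within expected distance $2^{-\gamma m}$ of uniform, for some $\gamma>0$ and all large $m$. By convexity, the same holds given $\mathcal H_t$ alone.

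The message $M_{1,t}$ is uniform and independent of $(\mathcal H_t,K_t)$, while $W_t$ and $M_{2,t}$ are functions of $\mathcal H_t$. Hence $\mathbf E_t$ given $\mathcal H_t$ is within expected distance $2^{-\gamma m}$ of
$$\operatorname*{avg}_{k,\,l_1}\ P^m_{E|X}\big(\cdot\,\big|\,\mathbf x_t(W_t,k,l_1,M_{2,t})\big).\tag{20}$$
The pair $(W_t,M_{2,t})$ is independent of the codebook of block $t$. By soft covering and (19), after decreasing $\gamma$ if necessary, (20) is within expected distance $2^{-\gamma m}$ of $P^m_{E|U}(\cdot|\mathbf u_t(W_t))$. This last distribution depends only on $(\mathcal C,\mathbf E_{t-1})$.

Let $n=(T+2)m$. Summing over the blocks, the distribution of $(\mathcal C,M_2,E^n)$ is within distance $\tau=2T2^{-\gamma m}$ of one under which $M_2$ is uniform and independent of $(\mathcal C,E^n)$. By continuity of entropy,
$$I(M_2;E^n|\mathcal C)=O\big(\tau\log(|\mathcal M_2|/\tau)\big)\to0.$$

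**Distortions and derandomization.** With the optimal per-letter estimators, the expected distortion given $\mathcal C$ is $\mathbb E[\frac1n\sum_ic_j(X_i)\,|\,\mathcal C]$. By the law of large numbers, it converges in mean to $\mathbb E[c_j(X)]$. Markov's inequality then gives one realization of $\mathcal C$ for which the error probability, the leakage, and both excess distortions are small. Also, $|\mathcal M_1|\le2^{nR_1}$. Taking $\lambda$ small, $T$ large, and then $m$ large proves part (a).

**Part (b).** Reduce $R_2$ slightly, take $U$ and $J$ constant, and set $R_w=0$ and $R_k=R_2$. Replace the codewords by $\mathbf x_t(l_1,l_2+k)$, with modular addition. Decoding succeeds because $R_1+R_2<I(X;B)$. The mixture (20) now does not depend on $M_{2,t}$, so soft covering is not needed. The remaining steps are unchanged. ∎

### B. Outer Bounds

Consider a code satisfying Definition 1 with $\delta\le1/2$. Put $(L_1,L_2)=(M_1,M_2)$ for Proposition 2 and $(L_1,L_2)=(\Omega,M)$ for Proposition 4. In both cases, $X_i$ is a function of $L=(L_1,L_2)$ and $Z^{i-1}$.

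Let $U_i=(B^{i-1},E^{i-1})$. With $Q$ uniform on $\{1,\dots,n\}$ and independent of everything else, define $U=(Q,U_Q)$ and $(X,B,E)=(X_Q,B_Q,E_Q)$. Then $U-X-(B,E)$ is a Markov chain.

**Information delivered.** Since $(L,U_i)$ determines $X_i$ and the channel is memoryless,
$$I(L;B^n,E^n)=\sum_i\big(H(B_i,E_i|U_i)-H(B_i,E_i|X_i)\big)=nI(X;B,E|U),\tag{21}$$
$$I(L;B^n)\le\sum_iI(X_i;B_i)\le nI(X;B).\tag{22}$$
Fano's inequality gives $H(M|B^n)\le H_b(\delta)+\delta\log|\mathcal M|$. With (22), this bounds $\frac1n\log|\mathcal M|$. Hence $H(M|B^n)\le n\varepsilon$, where $\varepsilon\to0$ as $\delta\to0$, uniformly in $n$.

**Entropy available to hide the message.** The variables $(L,Y_1^{i-1},E^{i-1})$ also determine $X_i$, so
$$H(E^n|L)\le H(E^n,Y_1^n|L)=\sum_iH(E_i,Y_{1,i}|X_i)=nH(E|X)+n\kappa.$$
On the other hand,
$$nH(E|U)\le H(E^n)=I(L_2;E^n)+I(L_1;E^n|L_2)+H(E^n|L).$$
Combining these inequalities with the secrecy constraint yields
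$$nI(X;E|U)\le I(L_1;B^n,E^n|L_2)+n\kappa+\delta.\tag{23}$$

**Bound on the secret rate.** We have
$$\begin{aligned}
H(L_2)&\overset{(a)}{\le}I(L_2;B^n,E^n)+n\varepsilon\\
&\overset{(b)}{=}nI(X;B,E|U)-I(L_1;B^n,E^n|L_2)+n\varepsilon\\
&\overset{(c)}{\le}n\big(I(X;B|E,U)+\kappa+\varepsilon\big)+\delta,
\end{aligned}\tag{24}$$
where (a) is Fano's inequality, (b) follows from (21), and (c) follows from (23).

**Partial secrecy.** Here $L=M$, so (21) and (22) give
$$nI(X;B,E|U)\le H(M)\le nI(X;B)+n\varepsilon.$$
Together with (24), this gives (8) and (9), up to terms that vanish with $\delta$.

**Single secure message.** Fano's inequality with (22) and (21) gives the first two terms of (11), and (24) gives the third. Since $I(L_1;B^n,E^n|L_2)\le H(\Omega)\le nR_0$, inequality (23) gives (10). These statements again hold up to terms that vanish with $\delta$.

**Distortion bounds.** The inputs depend on the channel only through $Z$. The distribution of $S_{j,i}$ given $(X^n,Z^n)$ therefore depends only on $(X_i,Z_i)$, and $D_j+\delta\ge\mathbb E[c_j(X)]$.

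**Cardinality bounds.** By the support lemma [18], $|\mathcal X|+1$ values of $U$ suffice to preserve $P_X$, $I(X;B,E|U)$, and $I(X;E|U)$. They then also preserve $\kappa$ and $I(X;B|E,U)$. The set of such distributions is compact and all terms are continuous, so the claimed regions are closed. Letting $\delta\to0$ along a convergent subsequence proves Propositions 2 and 4. ∎
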